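# Convergence of the `windowEM` algorithm without contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `windowEM` algorithm averages block-wise EM updates over a rolling window. Wiuf and Rasmussen proved that it converges if the update of a window is a contraction on average. For mixture proportions, the application for which the algorithm was designed, this hypothesis never holds. We remove it whenever a window contains sufficiently many observations. For mixture proportions and for unimodal exponential family models, we assume only stationarity and ergodicity of the dependence in the data. The algorithm then forgets its initial value exponentially fast and converges to a stationary process, which is consistent as the window grows. With finitely many blocks, it converges to a limit cycle. For independent data we also allow several local maxima, which covers Gaussian mixtures with almost every conjugate prior.

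**Keywords:** EM algorithm, Mixture model, Ergodic data, Random iteration

**MSC Classification:** 62F12, 62L20, 60J05

## 1 Introduction

The subject of this paper is the long-run behaviour of `windowEM`, a stochastic EM algorithm introduced in [16] to estimate site frequency spectra. The data are divided into $B$ blocks of $n$ observations. Each block supplies one EM update, and the current estimate is the mean of the last $w$ updates.

Wiuf and Rasmussen [18] developed its convergence theory. Their main result [18, Theorem 10] concerns $B=\infty$ and stationary ergodic data. It assumes $\mathbb E\log L<0$, where $L$ is a global Lipschitz constant for the update of one window. It concludes that the backward iterates converge almost surely to a limit that does not depend on the initial value, and that the forward iterates converge in distribution.

Estimating a site frequency spectrum amounts to estimating mixture proportions. Here every EM update fixes every vertex of the simplex, so $L\ge1$ for all data and all $w$. More generally, a likelihood with several stationary points prevents even the mean update from being a contraction.

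We replace contraction by regularity conditions on the model and a lower bound on the number $N=nw$ of observations in a window. Thus any window size is allowed if the blocks are large, and any block size is allowed if the window is long. We treat two situations.

- *The likelihood has one maximum.* For stationary ergodic data, with no mixing condition, we obtain the conclusions above together with an exponential rate and consistency (Theorem 10, the main result). The same argument treats $B<\infty$ (Theorem 9). Mixture proportions are included, also when the model is misspecified.
- *The likelihood has several maxima.* For independent data, the algorithm converges geometrically in distribution from every initial value, and its limit laws concentrate at the local maxima. We also characterise when the backward iterates have a common limit (Theorem 13).

We require two derivatives and a moment condition, and [18, Theorem 10] does not, so the two sets of hypotheses are not nested. The lower bound on $N$ cannot be omitted (Section 4.1).

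General results on ergodic random iteration [5, 7], including the recent extension [8], rest on contraction over the whole state space. For stochastic approximation with constant step size, Zhang and Xie [19] treat contractive mean maps with Markovian noise. Li and Wu [13] prove pathwise forgetting with no mixing rate for the linear least squares recursion, and this is the closest analogue of Theorem 10 known to us. Online EM [2] uses independent data and decreasing steps.

For independent data, Barrientos and Malicet [1] derive conclusions like those of Theorem 13 on compact spaces, assuming that all Lyapunov exponents are negative. We prove the corresponding negativity for `windowEM` and then follow their route. For recursions without a window, Fort and Pagès [9] show that invariant laws avoid unstable points, and Shirokoff and Zaleski [17] prove convergence in distribution for separable objectives.

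## 2 The `windowEM` algorithm

### 2.1 The setting

Let $(y_i)_{i\in\mathbb Z}$ be stationary and ergodic, and let $\Theta\subseteq\mathbb R^d$ be closed and convex. An observation $y$ defines an update $h(y,\cdot)\colon\Theta\to\Theta$. We assume that $h$ is measurable and twice continuously differentiable in $\theta$, with derivatives taken within the affine hull of $\Theta$. Euclidean and operator norms are written $|\cdot|$. Throughout, there is a function $a\ge1$ such that
$$|h(y,\theta)|^2,\ |Dh(y,\theta)|,\ |D^2h(y,\theta)|\le a(y),\qquad K:=\mathbb E\,a(y_0)<\infty. \tag{1}$$

The *mean update* is $F=\mathbb E\,h(y_0,\cdot)$. A fixed point $p$ of $F$ is *stable* if $DF(p)$ has spectral radius less than one.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $h$, $a$ and the law of $y_0$. In particular, they do not depend on $n$, $w$, the realised data or the initial value.

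### 2.2 The algorithm

Block $t$ consists of the observations $y_i$ with $(t-1)n<i\le tn$. Let $f_t$ and $A_t$ be the averages of $h(y_i,\cdot)$ and $a(y_i)$ over this block. The algorithm is
$$\theta_t=\frac1w\sum_{s=t-w+1}^t\psi_s,\qquad \psi_{t+1}=f_{t+1}(\theta_t). \tag{2}$$
A block update that is not an average is included by taking $n=1$ and regarding the block as one observation. By (1), $|f_t|^2\le A_t$ and $|Df_t|\le A_t$.

The state is $\Psi_t=(\psi_{t-w+1},\dots,\psi_t)\in\Theta^w$, with norm $\|\zeta\|=\max_i|\zeta_i|$. Write $S_{s,t}$ for the map $\Psi_s\mapsto\Psi_t$. The forward iterates are $S_{0,t}(\zeta)$ and the backward iterates are $S_{-t,0}(\zeta)$. If $B<\infty$, the data $y_1,\dots,y_{nB}$ are repeated periodically.

## 3 The models

### 3.1 General exponential families

Suppose the complete-data log-likelihood, including any penalty, is $\langle\eta(\vartheta),T(y,z)\rangle-\alpha(\vartheta)$. Let $\theta$ be the expected sufficient statistic. The M-step returns the natural parameter $\nabla\phi(\theta)$, where
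$$\phi(\theta)=\max_\vartheta\{\langle\eta(\vartheta),\theta\rangle-\alpha(\vartheta)\}.$$
The E-step is the gradient of the conditional cumulant function $b_y$ of $T$. Both functions are convex, which motivates the following condition.

**(E)** The set $\Theta$ has non-empty interior and $F=\nabla b\circ\nabla\phi$, where $b\colon\mathbb R^d\to\mathbb R$ and $\phi\colon\Theta\to\mathbb R$ are convex and $C^2$ with bounded Hessians. At no fixed point $p$ is $1$ an eigenvalue of $DF(p)$.

In a regular minimal family, the last requirement says that the stationary points of the expected log-likelihood have non-singular Hessians. The stable fixed points are then its local maxima [6].

Let $\mathcal F$ be the set of fixed points and $\mathcal S$ the set of stable ones. Since $F$ is bounded, $\mathcal F$ is compact, and it is non-empty by Brouwer's theorem. Invertibility of $I-DF(p)$ shows that $\mathcal F$ is finite and that
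$$\operatorname{dist}(\theta,\mathcal F)\le C|F(\theta)-\theta|,\qquad\theta\in\Theta. \tag{3}$$
As a product of two positive semidefinite matrices, $DF(p)$ has non-negative eigenvalues. The next condition is needed only for Section 5.5.

**(N)** For each $p\in\mathcal F\setminus\mathcal S$, the matrix $DF(p)$ has a left eigenvector $u$ with eigenvalue $\lambda>1$ such that $\operatorname{Var}\langle u,h(y_0,p)\rangle>0$.

### 3.2 Mixture proportions

Let $\Theta$ be the probability simplex and let $g(y)\in(0,\infty)^d$ be the vector of component likelihoods. Then
$$h_l(y,\theta)=\theta_l\,r_l(y,\theta),\qquad r(y,\theta)=\frac{g(y)}{\langle g(y),\theta\rangle}.$$
Put $R=\mathbb E\,r(y_0,\cdot)$ and $\Lambda(y)=\max_{l,l'}g_l(y)/g_{l'}(y)$. The expected log-likelihood is $\ell(\theta)=\mathbb E\log(\langle g(y_0),\theta\rangle/g_1(y_0))$.

**(M)** We have $\mathbb E\Lambda(y_0)^2<\infty$, and no non-zero vector is almost surely orthogonal to $g(y_0)$. The maximiser $\theta^*$ of $\ell$ satisfies $R_l(\theta^*)<1$ whenever $\theta_l^*=0$.

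The last requirement is void if $\theta^*$ is an interior point. The gradient of $\ell$ is $R$ and its Hessian is $-\mathbb E\,rr^\top$. Hence $\ell$ is strongly concave, $\theta^*$ is unique, and $R_l(\theta^*)=1$ when $\theta^*_l>0$.

Since $\partial_{l'}r_l=-r_lr_{l'}$ and $\theta_lr_l\le1$, condition (1) holds with $a$ a constant multiple of $\Lambda^2$. We choose the multiple so that $a$ also bounds $|r|$, $|Dr|$ and $1/r_l$. Then $1/K\le R_l\le K$.

The inequality in the next lemma is classical; see [3, 4].

**Lemma 1** *Assume (M). Then $\theta^*$ is stable. Moreover, $H(\theta)=-\sum_l\theta_l^*\log\theta_l\ge0$ satisfies*
$$H(F(\theta))\le H(\theta)-c|\theta-\theta^*|^2$$
*for all $\theta$ with positive coordinates.*

*Proof* The derivative $DF(\theta^*)$ is a restriction of $\operatorname{diag}R(\theta^*)-\operatorname{diag}(\theta^*)Q$, where $Q=\mathbb E\,rr^\top$ at $\theta^*$. This matrix is block triangular. Coordinates outside the support of $\theta^*$ give the eigenvalues $R_l(\theta^*)\in(0,1)$. On the support, $\operatorname{diag}(\theta^*)Q$ is column stochastic and is a product of two positive definite matrices. Its eigenvalues therefore lie in $(0,1]$, which proves stability.

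If $\theta_l^*>0$, then $r_l(y_0,\theta^*)$ has mean one, and Jensen's inequality gives
$$\log R_l(\theta)\ge\mathbb E\Big[r_l(y_0,\theta^*)\log\frac{\langle g(y_0),\theta^*\rangle}{\langle g(y_0),\theta\rangle}\Big].$$
Multiplying by $\theta^*_l$ and summing yields $H(\theta)-H(F(\theta))\ge\ell(\theta^*)-\ell(\theta)$. Strong concavity completes the proof. □

We call the model *unimodal* if (M) holds, or if (E) holds with $\mathcal F=\mathcal S=\{\theta^*\}$. Under (M), put $\mathcal S=\{\theta^*\}$ and let $\kappa(\zeta)$ be the smallest coordinate of $\zeta\in\Theta^w$. Under (E), put $\kappa=1$. An initial value $\zeta$ is *admissible* if $\kappa(\zeta)>0$.

## 4 Examples

### 4.1 Site frequency spectra

In [16], $g_l(y)$ is the likelihood of the sequencing data at a site given allele count $l$. This is the model of Section 3.2, and neighbouring sites are dependent. For every vertex $e$, each $S_{s,t}$ fixes $(e,\dots,e)$. Its Lipschitz constant is thus at least one in every norm. By continuity, this remains true on the admissible states. Hence the contraction hypotheses of [18] fail for all $n$, $w$ and $B$, whereas Theorems 9 and 10 below apply under (M).

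To see that $N$ must be bounded from below, let the $g(y_i)$ be independent and equal to $(2,1)$ or $(1,2)$ with equal probabilities. Then (M) holds. For $n=w=1$, the binary log-odds of $S_{-t,0}(\zeta)$ perform a simple random walk. By recurrence, the backward iterates do not converge.

### 4.2 Univariate Gaussian mixtures

Consider $M$ components with unknown proportions, means and variances. Let
$$\mathcal C=\{s\in\mathbb R^3:s_0>0,\ s_0s_2>s_1^2\},\qquad \Theta=\{s\in\overline{\mathcal C}:s_0\le1\}^M.$$
A conjugate prior adds fixed pseudo-statistics $\beta\in\mathcal C^M$, which may be arbitrarily small. With $s=\theta+\beta$, the M-step gives
$$\pi_l\propto s_{l0},\qquad \mu_l=s_{l1}/s_{l0},\qquad\sigma_l^2=(s_{l0}s_{l2}-s_{l1}^2)/s_{l0}^2 .$$
The $l$th part of $h(y,\theta)$ is $(1,y,y^2)$ times the posterior probability of component $l$. Unlike the recursion displayed in [18, Section 4.2], this version has a prior and averages the unnormalised sufficient statistics.

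**Lemma 2** *Suppose that $\mathbb E\,y_0^6<\infty$ and that $y_0$ has infinite support. Then (1), (E) and (N) hold for Lebesgue almost every $\beta$.*

*Proof* We have $h(y,\cdot)=\nabla b_y\circ\nabla\phi$ with $b_y(\eta)=\log\sum_l\exp(\eta_{l0}+\eta_{l1}y+\eta_{l2}y^2)$. Up to a linear term, $\phi=\sum_ls_{l0}(\log\pi_l-\log\sigma_l)$. It is convex, being a maximum of affine functions.

The numbers $s_{l0}$ are bounded above and away from zero. Derivatives of $\log\det$ of positive order are bounded on the set of matrices that dominate a fixed positive definite matrix. Hence the second and third derivatives of $\phi$ are bounded. The $j$th derivative of $b_y$ is $O((1+y^2)^j)$ for $j=1,2,3$. This gives (1) and the first part of (E), with $b=\mathbb E\,b_{y_0}$.

Write $F(\theta)=F_0(\theta+\beta)$, where $F_0$ does not depend on $\beta$. Fixed points solve $s-F_0(s)=\beta$. By Sard's theorem, almost every $\beta$ is a regular value of $\mathrm{id}-F_0$, which gives the rest of (E).

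Suppose two components have equal mean and variance at a fixed point. Then $s_l=\tau s_{l'}$ and $F_0(s)_l=\tau F_0(s)_{l'}$ with $\tau=\pi_l/\pi_{l'}$. So $\beta_l$ and $\beta_{l'}$ are proportional, which happens only for a null set of $\beta$. We may thus assume that the component densities $\varphi_l$ are distinct at every fixed point $p$.

If $\langle u,h(y_0,p)\rangle$ almost surely equals a constant $x$, then
$$\sum_l\pi_l\varphi_l(y)\,(u_{l0}-x+u_{l1}y+u_{l2}y^2)$$
has infinitely many zeros. This function is analytic, and unless all the polynomials vanish, one term dominates in each tail. Therefore $u_l=(x,0,0)$ for all $l$. Then $\langle u,F\rangle$ is constant and $u^\top DF(p)=0$. So $u$ is not an eigenvector with eigenvalue greater than one, and (N) follows. □

## 5 Convergence

We first bound the time that the estimates spend away from stable fixed points. We then show that perturbations shrink near these points and grow at a controlled rate elsewhere. Unless a probabilistic assumption is stated, the estimates in Sections 5.1–5.3 hold for every data sequence.

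### 5.1 Averaging

Divide time into *segments* $W_k=\{(k-1)w+1,\dots,kw\}$, and put $\overline W_k=W_k\cup\{(k-1)w\}$. The initial value occupies $W_0$. Let $\Theta_0=\{\theta\in\Theta:|\theta|^2\le6K\}$. For $k\ge1$, define
$$\varepsilon_k=\Big(\frac1w\sum_{t\in W_k}A_t-K\Big)^++\max_I\Big\|\frac1w\sum_{t\in I}(f_t-F)\Big\|_{C^2(\Theta_0)},$$
where $I$ runs over the subintervals of $W_k$. Under (M), we add the term $\max_I\|w^{-1}\sum_{t\in I}(\bar r_t-R)\|_{C^1(\Theta)}$, where $\bar r_t$ is the average of $r(y_i,\cdot)$ over block $t$.

**Lemma 3** *For each $\delta\in(0,1]$ there are integers $m,N_1$ and a function $\Phi$ such that $\Phi_i=\Phi(y_i,\dots,y_{i+m-1})$ satisfies $0\le\Phi_i\le C\sum_{j=i}^{i+m-1}a(y_j)$, $\mathbb E\Phi_0\le\delta$, and*
$$\varepsilon_k\le\frac1N\sum_{i=(k-1)N+1}^{kN}\Phi_i\qquad\text{whenever }N\ge N_1.$$

*Proof* Let $X_i=(a(y_i)-K,\ h(y_i,\cdot)-F)$, with third entry $r(y_i,\cdot)-R$ under (M). With the norms above, $X_i$ is a centred element of a separable Banach space, and $\|X_i\|\le Ca(y_i)$. Put $\bar X_i=m^{-1}\sum_{j=i}^{i+m-1}X_j$. The ergodic theorem and approximation by simple functions give $\mathbb E\|\bar X_0\|\to0$ as $m\to\infty$.

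Let $I$ be an interval of observation indices, and sum $\bar X_i$ over those $i$ with $[i,i+m-1]\subseteq I$. The result differs from $\sum_IX_i$ by at most $2m$ of the $X_i$, $i\in I$, with weights in $[0,1]$. Thus, for every $x>0$,
$$\Big\|\sum_{i\in I}X_i\Big\|\le2mx+\sum_{i\in I}\big(\|\bar X_i\|+(\|X_i\|-x)^+\big).$$
Take $\Phi_i=3\|\bar X_i\|+3(\|X_i\|-x)^++\delta/2$ with $m$ and $x$ large, and let $N_1\ge12mx/\delta$. □

The next lemma uses the usual summation by parts of stochastic approximation [12]. For a finite sequence $u$, let $[u]=\max_t|u_t|+\sum_t|u_{t+1}-u_t|$.

**Lemma 4** *Let $k\ge1$ and suppose that $w^{-1}\sum_{t\in W_{k-1}\cup W_k}|\psi_t|^2\le6K$. Then $[\theta]\le C$ on $\overline W_k$. If $G_t$ is a fixed entry of $f_t-F$, of $D(f_t-F)$ or, under (M), of $\bar r_t-R$, then*
$$\Big|\frac1w\sum_{t\in I}G_t(\theta_{t-1})u_t\Big|\le C\varepsilon_k[u]$$
*for every interval $I\subseteq W_k$ and every real sequence $(u_t)_{t\in I}$.*

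*Proof* By (2) and Jensen's inequality, $\theta_t\in\Theta_0$ on $\overline W_k$. The identity $\theta_t-\theta_{t-1}=(\psi_t-\psi_{t-w})/w$ gives $[\theta]\le C$.

The partial sums $\Gamma_t=w^{-1}\sum_{s\in I,\,s\le t}G_s$ have $C^1(\Theta_0)$ norm at most $\varepsilon_k$. With $e=\max I$, the sum in question equals
$$\Gamma_e(\theta_{e-1})u_e+\sum_{t\in I,\,t<e}\big(\Gamma_t(\theta_{t-1})u_t-\Gamma_t(\theta_t)u_{t+1}\big),$$
and the bound follows. □

The hypothesis of Lemma 4 always holds under (M). In general, it holds if $k\ge2$ and $\varepsilon_{k-1},\varepsilon_k\le1$. Define the noise terms
$$\xi_t=\psi_t-F(\theta_{t-1}),\qquad\nu_k=\max_{I\subseteq W_k}\Big|\frac1w\sum_{t\in I}\xi_t\Big|,$$
where $I$ again runs over intervals. By (1), for $k\ge2$,
$$\frac1w\sum_{t\in W_k}|\xi_t|^2\le C(1+\varepsilon_k),\qquad\max_{t\in\overline W_k}|\theta_t|^2\le2K+\varepsilon_{k-1}+\varepsilon_k. \tag{4}$$
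Using Lemma 4 if $\varepsilon_{k-1},\varepsilon_k\le1$, and (4) otherwise, we get
$$\nu_k^2\le C(\varepsilon_{k-1}+\varepsilon_k),\qquad k\ge2. \tag{5}$$

### 5.2 Time spent near fixed points

Put
$$d_k=\min_{p\in\mathcal F}\max_{t\in\overline W_k}|\theta_t-p|,\qquad d_k^*=\min_{p\in\mathcal S}\max_{t\in\overline W_k}|\theta_t-p|.$$
The first lemma adapts the free energy argument of Neal and Hinton [14] to a window whose data keep changing.

**Lemma 5** *Assume (E). For every initial value and $k\ge3$,*
$$\sum_{j=3}^kd_j^2\le C\Big(1+\sum_{j=1}^k\varepsilon_j\Big).$$
*If the observations are independent, then also $\sum_{j=3}^k\mathbb E(d_j^2+\nu_j^2)\le C(1+k/N)$.*

*Proof* For $t>2w$, let $u_t=F(\theta_{t-1})-F(\theta_{t-1-w})$, so that
$$w(\theta_t-\theta_{t-1})=u_t+\xi_t-\xi_{t-w}. \tag{6}$$
Put $U_j^2=w^{-1}\sum_{t\in W_j}|u_t|^2$ for $j\ge3$. By (6), the oscillation of $\theta$ on $\overline W_j$ is at most $U_j+\nu_{j-1}+\nu_j$. Since $\theta_{jw}=w^{-1}\sum_{t\in W_j}(F(\theta_{t-1})+\xi_t)$, a multiple of the same quantity bounds $|\theta_{jw}-F(\theta_{jw})|$. By (3),
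$$d_j\le C(U_j+\nu_{j-1}+\nu_j). \tag{7}$$

Let $\eta_t=\nabla\phi(\theta_t)$ and $\gamma_t=b(\eta_t)-\langle F(\theta_t),\eta_t\rangle$. A convex function with Lipschitz gradient satisfies
$$c|\nabla b(\eta')-\nabla b(\eta)|^2\le b(\eta')-b(\eta)-\langle\nabla b(\eta),\eta'-\eta\rangle$$
[15, Theorem 2.1.5]. Together with (6) and convexity of $\phi$, this gives
$$\begin{aligned}c|u_t|^2&\le\gamma_{t-1}-\gamma_{t-1-w}+\langle\eta_{t-1},u_t\rangle\\&\le\gamma_{t-1}-\gamma_{t-1-w}+w\big(\phi(\theta_t)-\phi(\theta_{t-1})\big)+\langle\eta_{t-1},\xi_{t-w}-\xi_t\rangle.\end{aligned}$$
Sum over $2w<t\le kw$ and divide by $w$. The terms in $\gamma$ and $\phi$ telescope, leaving only times in $\overline W_2\cup\overline W_k$. Since $|\gamma_t|+|\phi(\theta_t)|\le C(1+|\theta_t|^2)$, it follows from (4) that
$$c\sum_{j=3}^kU_j^2\le C(1+\varepsilon_1+\varepsilon_2+\varepsilon_{k-1}+\varepsilon_k)+\sum_{j=3}^k\chi_j, \tag{8}$$
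where $\chi_j=w^{-1}\sum_{t\in W_j}\langle\eta_{t-1},\xi_{t-w}-\xi_t\rangle$.

We have $|\chi_j|\le C(\varepsilon_{j-2}+\varepsilon_{j-1}+\varepsilon_j)$. Indeed, if these three numbers are at most one, then $[\eta]\le C$ on $\overline W_j$, and Lemma 4 applies to segments $j-1$ and $j$. Otherwise, use (4) and the Cauchy–Schwarz inequality. The first claim now follows from (5), (7) and (8).

For independent observations, the $\xi_t$ are martingale differences with $\mathbb E|\xi_t|^2\le K/n$. Hence $\mathbb E\langle\eta_{t-1},\xi_t\rangle=0$, and Doob's inequality gives $\mathbb E\nu_j^2\le C/N$.

Let $s=t-w$, and mark with a tilde the run in which $f_s$ is replaced by $F$. The sum $w^{-1}\sum_{i=s}^q|\psi_i-\tilde\psi_i|$ bounds $|\theta_q-\tilde\theta_q|$, and it grows by a factor at most $1+A_{q+1}/w$ in the next step. Thus
$$|\theta_{t-1}-\tilde\theta_{t-1}|\le\frac{|\xi_s|}w\prod_{q=s+1}^{t-1}\Big(1+\frac{A_q}w\Big).$$
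The variable $\tilde\eta_{t-1}$ does not involve block $s$, and $\xi_s$ is centred given the other blocks. Therefore
$$|\mathbb E\langle\eta_{t-1},\xi_s\rangle|=|\mathbb E\langle\eta_{t-1}-\tilde\eta_{t-1},\xi_s\rangle|\le Ce^K\,\mathbb E|\xi_s|^2/w\le C/N.$$
Take expectations in (8), using $\mathbb E\varepsilon_j\le C$, and apply (7). □

For mixture proportions, we must show that the estimates do not linger at the other fixed points on the boundary. This requires error bounds relative to the size of each coordinate.

**Lemma 6** *Assume (M). For every admissible initial value $\zeta$ and $k\ge3$,*
$$\sum_{j=3}^k(d_j^*)^2\le C\Big(1+\log\frac1{\kappa(\zeta)}+\sum_{j=1}^k\varepsilon_j\Big).$$

*Proof* Put $\varepsilon_0=1$ and $e_j=\varepsilon_{j-2}+\varepsilon_{j-1}+\varepsilon_j$. Fix a coordinate $l$, and write $v_t=\theta_{t,l}$ and $\rho_t=\bar r_{t,l}(\theta_{t-1})$. Then $\psi_{t,l}=\rho_tv_{t-1}$. We claim that
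$$\log v_t\ge\frac1w\sum_{s=t-w}^{t-1}\log F_l(\theta_s)-Ce_j,\qquad t\in\overline W_j,\ j\ge2. \tag{9}$$

We have $\rho_s\ge1/A_s$ and $F_l(\theta_s)\le Kv_s$. Jensen's inequality therefore gives (9) with error $C(1+e_j)$. So it suffices to consider $e_j$ below a small constant, and then $j\ge3$.

Let $m=\lceil w/2\rceil$ and $P_s=w^{-1}\sum_{q=s-m+1}^s\psi_{q,l}$. Since $2m-1\le w$, we have $v_q\ge P_s$ for $s\le q<s+m$. For $s=t-w-m$ and $s=t-w$, Lemma 4 and $R_l\ge1/K$ give
$$P_{s+m}\ge\frac{P_s}w\sum_{q=s+1}^{s+m}\rho_q\ge P_s\Big(\frac1{2K}-Ce_j\Big)\ge\frac{P_s}{4K}.$$
Consequently,
$$v_{t-w}\le P_{t-w-m}+P_{t-w}\le CP_{t-w+m}\le Cv_t.$$
Moreover, $v_q-v_{q-1}\le\psi_{q,l}/w$, so the upward variation of $v$ on $[t-w,t]$ is at most $v_t$. On this interval, $[v]\le2v_{t-w}+3v_t\le Cv_t$. Lemma 4 with weights $v_{s-1}$ now yields
$$\frac1w\sum_{s=t-w}^{t-1}F_l(\theta_s)\le(1+Ce_j)v_t.$$
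Taking logarithms and using Jensen's inequality proves (9).

Multiply (9) by $-\theta_l^*$, and sum over $l$ and over $w\le t\le kw$. Since $H\ge0$,
$$\sum_{t=w}^{kw}H(\theta_t)\le\sum_{s=0}^{kw}H(F(\theta_s))+Cw\sum_{j=2}^ke_j.$$
For $0\le t<w$, every coordinate of $\theta_t$ is at least $\kappa(\zeta)(w-t)/w$. As $w^w/w!\le e^w$, this gives $\sum_{t=0}^{w-1}H(\theta_t)\le w(1-\log\kappa(\zeta))$. By Lemma 1,
$$\frac1w\sum_{s=0}^{kw}|\theta_s-\theta^*|^2\le C\Big(1+\log\frac1{\kappa(\zeta)}+\sum_{j=1}^k\varepsilon_j\Big).$$
Finally, for $t\in\overline W_j$,
$$|\theta_t-\theta^*|\le\frac Kw\sum_{s=t-w}^{t-1}|\theta_s-\theta^*|+\nu_{j-1}+\nu_j.$$
The Cauchy–Schwarz inequality and (5) complete the proof. □

### 5.3 A Lipschitz bound

**Lemma 7** *Assume (E) or (M). There is a constant $c_0>0$ such that, for all $\zeta\in\Theta^w$, $k\ge1$ and $t\in W_k$,*
$$\log\|DS_{0,t}(\zeta)\|\le\log w+C-c_0k+C\sum_{j=1}^k\big(\varepsilon_j+\min\{1,(d_j^*)^2\}\big).$$

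*Proof* Differentiate in a direction of norm one. Let $v_t$ and $\dot\psi_t$ be the derivatives of $\theta_t$ and $\psi_t$, so that $\dot\psi_t=Df_t(\theta_{t-1})v_{t-1}$ for $t\ge1$. Put $V_k=\max_{\overline W_k}|v_t|$. For $t\in\overline W_k$,
$$|v_t|\le\frac1w\sum_{s\in W_{k-1}}|\dot\psi_s|+\frac1w\sum_{s\in W_k,\,s\le t}A_s|v_{s-1}|.$$
Gronwall's inequality gives
$$V_1\le e^{K+\varepsilon_1},\qquad V_k\le e^{2K+\varepsilon_{k-1}+\varepsilon_k}V_{k-1}\quad(k\ge2). \tag{10}$$

Call segment $j$ *good* if $\varepsilon_j\le\delta$ and $d_j^*\le\delta$, where $\delta<1$ is a small constant. The sets $\overline W_j$ and $\overline W_{j+1}$ share a point, so consecutive good segments are close to the same $p\in\mathcal S$.

Suppose that $k-2$, $k-1$ and $k$ are good. On $\overline W_{k-1}\cup\overline W_k$ we have $[v]\le C(V_{k-2}+V_{k-1}+V_k)$ and $|DF(\theta_s)-DF(p)|\le K\delta$. Lemma 4 gives, for $t\in\overline W_k$,
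$$\Big|v_t-\frac1w\sum_{s=t-w}^{t-1}DF(p)v_s\Big|\le C\delta(V_{k-2}+V_{k-1}+V_k).$$
Choose a norm $|\cdot|_p$ in which $DF(p)$ is a strict contraction, and let $V_j^p$ be the corresponding maxima. For small $\delta$, there is a constant $\rho<1$ such that $V_k^p\le\rho\max(V_{k-2}^p,V_{k-1}^p,V_k^p)$. Hence $V_k^p\le\rho\max(V_{k-2}^p,V_{k-1}^p)$. By (10) and equivalence of norms, there is a constant integer $L$ such that $V_{i+L}\le e^{-1}V_i$ whenever $i,\dots,i+L$ are good.

Cover $1,\dots,k$ by the stretches $[1+iL,1+(i+1)L]$. On a complete stretch of good segments, $\log V$ decreases by at least one. On all other stretches, use (10). Each bad segment belongs to at most two stretches, and the number of bad segments is at most $\delta^{-2}\sum_{j\le k}(\varepsilon_j+\min\{1,(d_j^*)^2\})$. This proves the stated bound for $\log V_k$, with $c_0=1/L$ and without the term $\log w$. It remains to note that $|\dot\psi_s|\le A_sV_j\le we^{K+\varepsilon_j}V_j$ for $s\in W_j$, $j\ge1$. □

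**Theorem 8** *Assume the model is unimodal. There is a constant $C_0$ such that, for all $n,w$, all data, all admissible $\zeta,\zeta'$ and all $t\in W_k$, $k\ge1$,*
$$\|S_{0,t}(\zeta)-S_{0,t}(\zeta')\|\le Cw\,\kappa^{-C}\exp\Big(-c_0k+C_0\sum_{j=1}^k\varepsilon_j\Big)\|\zeta-\zeta'\|,$$
*where $\kappa=\min\{\kappa(\zeta),\kappa(\zeta')\}$.*

*Proof* Insert Lemma 5 or Lemma 6 into Lemma 7. Then integrate along the line segment from $\zeta$ to $\zeta'$, on which $\kappa(\cdot)\ge\kappa$. □

### 5.4 Convergence for $B<\infty$ and $B=\infty$

In this section, fix $\delta=\min\{1,c_0/(4C_0)\}$, take $\Phi$ and $N_0=N_1$ from Lemma 3, and put $c_1=c_0/2$.

**Theorem 9** *Assume the model is unimodal. There is an almost surely finite $M_0$ with the following property. If $w\le B<\infty$, $nw\ge N_0$ and $nB\ge M_0$, then there is a $B$-periodic sequence $(q_t)$ such that*
$$|\theta_t-q_t|=O(e^{-c_1t/w})$$
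*for every admissible initial value. Almost surely, $B^{-1}\sum_{t=1}^B|q_t-\theta^*|^2\to0$ as $N\to\infty$, uniformly in $B\ge w$.*

*Proof* Periodic repetition changes at most $m$ of $\Phi_1,\dots,\Phi_{nB}$. The new values are $o(nB)$, since $a(y_i)=o(i)$ almost surely. By the ergodic theorem, the mean of $\Phi$ over one period is at most $2\delta$ once $nB\ge M_0$. Then $\sum_{j\le k}\varepsilon_j\le2\delta(k+B/w)$.

Apply Theorem 8 to $\zeta$ and $\zeta'=S_{0,B}(\zeta)$, which is also admissible. This gives $\|\Psi_{t+B}-\Psi_t\|=O(e^{-c_1t/w})$, and hence convergence to a periodic sequence at this rate. By Theorem 8, the limit does not depend on $\zeta$.

For any $\delta'>0$, the same argument gives $\limsup_kk^{-1}\sum_{j\le k}\varepsilon_j\le2\delta'$ when $N$ is large enough. Lemma 5 or Lemma 6 then bounds $B^{-1}\sum_{t=1}^B|q_t-\theta^*|^2$ by $C\delta'$. □

**Theorem 10** *Assume the model is unimodal and the data are stationary and ergodic. Let $B=\infty$ and $nw\ge N_0$. Then:*

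*(a) Almost surely, $\Psi_t^\circ=\lim_{s\to\infty}S_{-s,t}(\zeta)$ exists for all $t$ and all admissible $\zeta$, and does not depend on $\zeta$. It is a stationary solution of (2), and it is ergodic if the sequence of blocks is.*

*(b) Almost surely, for all admissible $\zeta$,*
$$\|S_{0,t}(\zeta)-\Psi_t^\circ\|=O(e^{-c_1t/w}).$$
*In particular, $S_{0,t}(\zeta)$ converges in distribution to $\Psi_0^\circ$.*

*(c) The averages $T^{-1}\sum_{t=1}^T\theta_t$ converge almost surely. If the sequence of blocks is ergodic, the limit is $\mathbb E\theta_0^\circ$, where $\theta_t^\circ$ is the mean of the entries of $\Psi_t^\circ$.*

*(d) $\mathbb E|\theta_0^\circ-\theta^*|^2\to0$ as $N\to\infty$.*

*Proof* Start the algorithm at time $-s$ and stop it at time $t$, where $s,t\ge0$. By Lemma 3, the sum of the $\varepsilon_j$ for this run is at most $N^{-1}\sum_{i=1-sn}^{tn+N}\Phi_i$. By the ergodic theorem in both time directions, this is at most $2\delta(s+t)/w$ plus a finite random constant. Theorem 8 thus gives a finite random variable $Z$ such that
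$$\|S_{-s,t}(\zeta)-S_{-s,t}(\zeta')\|\le Z\kappa^{-C}e^{-c_1(s+t)/w}\|\zeta-\zeta'\| \tag{11}$$
for all $s,t\ge0$ and all admissible $\zeta,\zeta'$.

Take $\zeta'=S_{-s-1,-s}(\zeta)$. Then $\kappa(\zeta')\ge\kappa(\zeta)/A_{-s}$ and $\|\zeta-\zeta'\|\le2\|\zeta\|+A_{-s}$. Since $A_{-s}=O(1+s)$ almost surely, there is a finite $Z_\zeta$ with
$$\|S_{-s-1,t}(\zeta)-S_{-s,t}(\zeta)\|\le Z_\zeta(1+s)^Ce^{-c_1(s+t)/w}.$$
Summing over $s$ proves that the limit exists for $t\ge0$, and it proves (b). By (11), the limit does not depend on $\zeta$. Negative $t$ follow by stationarity. The limit is a fixed measurable function of the shifted sequence of blocks, and it solves (2) by continuity. This proves (a).

As $\mathbb E|\theta_0^\circ|^2\le K$, part (c) follows from (b) and Birkhoff's theorem.

Let $\delta'>0$. For large $N$, Lemma 3 together with Lemma 5 or Lemma 6 gives $\limsup_TT^{-1}\sum_{t\le T}|\theta_t-\theta^*|^2\le C\delta'$ almost surely. By (b), the same holds for $\theta_t^\circ$. Birkhoff's theorem yields $\mathbb E|\theta_0^\circ-\theta^*|^2\le C\delta'$, which proves (d). □

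Part (b) holds simultaneously for all admissible $\zeta$. It therefore covers initial values computed from the data, as in [18].

### 5.5 Several maxima

In this section, the observations are independent, $B=\infty$, and (E) and (N) hold. Then $(\Psi_t)$ is a Feller Markov chain. Its laws at times $t\ge w$ are tight, uniformly in the initial value, because $\mathbb E\|\Psi_t\|^2\le wK$. Limits as $N\to\infty$ are uniform over the factorisations $N=nw$.

**Lemma 11** *The set $\mathcal S$ is non-empty, and*
$$\bar d:=\limsup_{k\to\infty}\ \sup_\zeta\ \frac1k\sum_{j=3}^k\mathbb E\big[(d_j^*)^2\big]\longrightarrow0\qquad\text{as }N\to\infty.$$

*Proof* Fix an integer $L\ge1$. Let $E_j$ be the event that $d_i,\nu_i\le L/\sqrt N$ for $i=j,\dots,j+L$. Lemma 5 and Markov's inequality give
$$\limsup_{k\to\infty}\sup_\zeta\frac1k\sum_{j=3}^k\mathbb P(E_j^c)\le C/L. \tag{12}$$
For large $N$, on $E_j$ the estimates stay within $L/\sqrt N$ of a single $p\in\mathcal F$ throughout these segments. Let $E_j^p$ be the corresponding part of $E_j$. For $p\notin\mathcal S$, with $u$ and $\lambda$ as in (N), we show that
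$$\mathbb P(E_j^p)\le CL\lambda^{-L}+o(1) \tag{13}$$
as $N\to\infty$, uniformly in $j$ and $\zeta$.

Let $z>1$ solve $(\lambda/w)\sum_{i=1}^wz^{-i}=1$. Then $z^w\ge\lambda$. Also $z-1=\lambda(1-z^{-w})/w$, so $z^w\le e^\lambda$. Define
$$\omega_i=\frac\lambda w\sum_{q=1}^{w-i}z^{-q},\qquad Z_t=\frac1w\sum_{i=0}^{w-1}\omega_i\langle u,\psi_{t-i}-p\rangle.$$
The weights decrease from $\omega_0=1$ to $\omega_w=0$ and satisfy $z\omega_i=\omega_{i+1}+\lambda/w$. Hence
$$Z_t=zZ_{t-1}+\frac1w\big\langle u,\psi_t-p-DF(p)(\theta_{t-1}-p)\big\rangle.$$
Put $s=jw$ and $T=s+Lw$. On $E_j^p$, Taylor's formula gives
$$z^{-Lw}Z_T=Z_s+\frac1w\sum_{t=s+1}^Tz^{s-t}\langle u,\xi_t\rangle+O(L^3/N),$$
and summation by parts gives $|Z_T|\le CL/\sqrt N$.

Replace $\xi_t$ by $f_t(p)-p$ in the sum. On $E_j^p$, the resulting error is unchanged if its $t$th term is multiplied by the indicator of $|\theta_{t-1}-p|\le L/\sqrt N$. With these indicators it is a martingale sum, with variance at most
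$$\frac{CL}N\sup_{|\theta-p|\le L/\sqrt N}\mathbb E|h(y_0,\theta)-h(y_0,p)|^2=o(1/N)$$
by dominated convergence. So, outside an event of probability $o(1)$, the event $E_j^p$ implies
$$|\sqrt NZ_s+Y|\le CL\lambda^{-L},\qquad Y=\frac{\sqrt N}w\sum_{t=s+1}^Tz^{s-t}\langle u,f_t(p)-p\rangle.$$
The variable $Y$ is independent of $Z_s$. It is a sum of centred i.i.d. variables with weights at most $N^{-1/2}$, and its variance is at least $e^{-2\lambda}\operatorname{Var}\langle u,h(y_0,p)\rangle>0$. By Lindeberg's theorem, the standardised $Y$ is asymptotically normal. This proves (13).

For large $L$ and $N$, (12) and (13) are incompatible with $\mathcal S=\emptyset$. Thus $d_j^*\le d_j+C$ always, and $d_j^*=d_j$ on $E_j^p$ for $p\in\mathcal S$. Use Lemma 5, and let first $N$ and then $L$ tend to infinity. □

Call $\zeta$ and $\zeta'$ *proximal* if, for every $\epsilon>0$, there is a $t$ with $\mathbb P(\|S_{0,t}(\zeta)-S_{0,t}(\zeta')\|<\epsilon)>0$.

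**Lemma 12** *For large $N$, there are sets $\mathcal N_p\subseteq\Theta^w$, $p\in\mathcal S$, with two properties. Any two points of $\mathcal N_p$ are proximal. Under any invariant initial law, there is a $p\in\mathcal S$ such that $\mathbb P(\Psi_{2w},\Psi_{2w+1}\in\mathcal N_p)>0$.*

*Proof* For a small constant $\delta$, define the convex set
$$\mathcal N_p=\Big\{\zeta\in\Theta^w:\ \frac1w\sum_{i=1}^w|\zeta_i|^2\le4K,\quad\max_j\Big|\frac1w\sum_{i=j}^w(\zeta_i-p)\Big|\le\delta\Big\}.$$
Suppose that $\Psi_0\in\mathcal N_p$ and $\varepsilon_1,\dots,\varepsilon_k\le\delta$. Lemma 4 gives $\nu_1,\dots,\nu_k\le C\delta$. Near $p$ we have $|F(\theta)-p|_p\le\rho|\theta-p|_p$ for some $\rho<1$. As long as the earlier estimates lie in this neighbourhood,
$$|\theta_t-p|_p\le C\delta+\rho\max_{0\le s<t}|\theta_s-p|_p.$$
By induction, $|\theta_t-p|\le C\delta$ for $t\le kw$. For small $\delta$, Lemma 7 then shows that $S_{0,kw}$ has Lipschitz constant at most $Cwe^{-c_0k/2}$ on $\mathcal N_p$.

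By Lemma 3, $\mathbb P(\varepsilon_1\le\delta)>0$ for large $N$. The $\varepsilon_j$ are i.i.d., so the first property follows.

Under an invariant law, $\mathbb E[(d_j^*)^2]$ does not depend on $j$, and is therefore at most $\bar d$. Given a small $\delta'$ and large $N$, the numbers $d_2^*,d_3^*,\varepsilon_1,\varepsilon_2,\varepsilon_3$ are all at most $\delta'$ with positive probability. On this event, Lemma 4 gives a $p\in\mathcal S$ with $|w^{-1}\sum_{t\in I}(\psi_t-p)|\le C\delta'$ for all intervals $I\subseteq W_2\cup W_3$. Also $w^{-1}\sum_{W_2\cup W_3}|\psi_t|^2\le4K$. Choose $\delta'$ with $C\delta'\le\delta$. □

We use the following form of Hennion's theorem [11]. Let $Q$ be an operator on a Banach space that is bounded both for its norm $\|\cdot\|$ and for a weaker norm $\|\cdot\|'$. Suppose that $Q$ maps the unit ball to a set that is totally bounded for $\|\cdot\|'$, and that $\|Qg\|\le\gamma\|g\|+C'\|g\|'$ for some $C'$ and all $g$. Then the essential spectral radius of $Q$ is at most $\gamma$.

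**Theorem 13** *Assume (E) and (N), and let the observations be i.i.d. For all sufficiently large $N$:*

*(a) The chain has at least one and at most $|\mathcal S|$ ergodic invariant laws. As $N\to\infty$, $\mathbb E_\pi\operatorname{dist}(\theta_0,\mathcal S)^2\to0$ uniformly over invariant laws $\pi$.*

*(b) For every $\zeta\in\Theta^w$, the law of $S_{0,t}(\zeta)$ converges to an invariant law. The convergence is geometric in the bounded Lipschitz metric, uniformly in $\zeta$. The averages $T^{-1}\sum_{t=1}^T\theta_t$ converge almost surely.*

*(c) The backward iterates from each $\zeta$ converge almost surely to a common limit if and only if all pairs of states are proximal.*

*Proof* *Local contraction.* Let $X(\zeta)$ be the right-hand side in Lemma 7. By Lemmas 3 and 11, for large $N$ we may choose $k=k(n,w)$ with $\sup_\zeta\mathbb EX(\zeta)\le-2$. Put $\tau=kw$. The integrable variable $\Gamma=A_1\cdots A_\tau$ is a Lipschitz constant for each $S_{0,t}$ with $t\le\tau$. For $\varrho>0$, let
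$$Y(\zeta)=\log\max\Big\{e^{-c_0k},\sup_{\|\zeta'-\zeta\|\le\varrho}\|DS_{0,\tau}(\zeta')\|\Big\}.$$
Then $-c_0k\le Y\le\log\Gamma$ and $Y\le X+Ck\min(1,\varrho\Gamma)$. For small $\varrho$, we get $\sup_\zeta\mathbb EY(\zeta)\le-1$.

For $0<\alpha\le1/2$, we have $e^{\alpha Y}\le1+\alpha Y+C\alpha^2e^{|Y|}$, and $\mathbb Ee^{|Y|}$ is bounded in $\zeta$. So there are $\alpha>0$ and $\gamma<1$ with
$$\mathbb E\|S_{0,\tau}(\zeta)-S_{0,\tau}(\zeta')\|^\alpha\le\gamma\|\zeta-\zeta'\|^\alpha\qquad\text{if }\|\zeta-\zeta'\|\le\varrho. \tag{14}$$

*The spectrum.* The transition operator $\mathcal P$ is bounded on the space of bounded $\alpha$-Hölder functions. We equip this space with the sum $\|\cdot\|_\alpha$ of the supremum norm and the Hölder seminorm. By (14),
$$\|\mathcal P^\tau g\|_\alpha\le\gamma\|g\|_\alpha+(1+2\varrho^{-\alpha})\|g\|_\infty.$$
By the Arzelà–Ascoli theorem and uniform tightness, $\mathcal P^\tau$ maps the unit ball to a set that is totally bounded for $\|\cdot\|_\infty$. Hence $\mathcal P$ is power bounded and has essential spectral radius less than one. Its spectrum on the unit circle consists of finitely many isolated semisimple eigenvalues.

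Let $\mathcal Pg=\lambda g$ with $|\lambda|=1$, and let $\pi$ be invariant. Expanding the square shows that $\mathbb E_\pi|g(\Psi_1)-\lambda g(\Psi_0)|^2=0$. So $\pi$-almost every $\zeta$ satisfies
$$g(S_{0,t}(\zeta))=\lambda^tg(\zeta)\quad\text{almost surely, for all }t. \tag{15}$$
Since $g$ is uniformly continuous, it takes the same value at any two proximal points that satisfy (15).

Suppose that $\lambda\ne1$. If $\pi(g\ne0)>0$, then $\pi$ conditioned on $\{g\ne0\}$ is invariant. Under this law, Lemma 12 gives $g(\Psi_{2w})=g(\Psi_{2w+1})=\lambda g(\Psi_{2w})$ with positive probability, a contradiction. Thus $\pi(|g|)=0$ for every invariant $\pi$. Now $|g(\zeta)|\le T^{-1}\sum_{t=1}^T\mathcal P^t|g|(\zeta)$. By tightness and the Feller property, the right-hand side converges along a subsequence to $\pi(|g|)$ for some invariant $\pi$. Hence $g=0$.

*Parts (a) and (b).* It follows that $\mathcal P^t$ converges geometrically in operator norm to a projection $\Pi$. Together with tightness, this proves the convergence in distribution in (b).

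If $\pi$ is ergodic, then $\Pi g=\pi(g)$ holds $\pi$-almost everywhere. Suppose two ergodic laws $\pi,\pi'$ charge the same $\mathcal N_p$. The observation after (15), applied to $\Pi g$ with $\lambda=1$, gives $\pi(g)=\pi'(g)$ for all $g$. So $\pi=\pi'$, and Lemmas 11 and 12 prove (a).

For the averages, write $g=\Pi g+G-\mathcal PG$, where $G=\sum_{t\ge0}\mathcal P^t(g-\Pi g)$ is bounded. The bounded martingale $\Pi g(\Psi_t)$ converges. The averages of $(G-\mathcal PG)(\Psi_t)$ tend to zero by the strong law for martingales. Apply this to the projection of $\theta_t$ onto a centred ball of radius $x$. The projection changes $\theta_t$ by at most $|\theta_t|^2/x$, whose long-run average is at most $K/x$. Letting $x\to\infty$ completes (b).

*Part (c).* Proximality is necessary because $S_{-t,0}$ and $S_{0,t}$ have the same law. For sufficiency we use a truncated metric, as in [10]. Put
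$$\sigma(\zeta,\zeta')=\min(1,\|\zeta-\zeta'\|/\varrho)^\alpha,\qquad\sigma_j(\zeta,\zeta')=\mathbb E\,\sigma(S_{0,j\tau}(\zeta),S_{0,j\tau}(\zeta')).$$
The functions $\sigma_j$ are continuous, and they decrease in $j$ by (14). A proximal pair comes within $\varrho K^{-\tau}$ with positive probability. Since $\mathbb P(A_1\le K)>0$, it is then within $\varrho$ at the next multiple of $\tau$ with positive probability. So every pair has $\sigma_j<1$ for some $j$.

By compactness, one $j$ gives a uniform bound below one on any compact set of pairs. By uniform tightness, $\sup\sigma_j<1$ for some $j$. Together with (14), this gives $\sigma_j\le\gamma'\sigma$ for some $\gamma'<1$. Hence $\mathbb E\,\sigma(S_{-t,0}(\zeta),S_{-t,0}(\zeta'))$ decays geometrically, uniformly in $\zeta$ and $\zeta'$. Take $\zeta'=S_{-t-1,-t}(\zeta)$, which is independent of $S_{-t,0}$. Markov's inequality and the Borel–Cantelli lemma show that the backward iterates are Cauchy. The same bound shows that their limit does not depend on $\zeta$. □

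By Lemma 2, Theorem 13 applies to the Gaussian mixtures of Section 4.2 with any number of components and almost every prior, whether or not the model is correctly specified.
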